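\documentclass[journal]{IEEEtran}
\usepackage{bm,cite,amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\SNR}{\textsf{SNR}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{IRS Assisted Federated Learning with Order-Optimal Aggregation Noise: A Pattern-Hopping Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated learning (FL) in which $K$ edge nodes aggregate their gradients over the air on $N$ sub-channels, helped by an intelligent reflecting surface (IRS). The convergence bound of Zhang, Xiao, Pang, Wang, and Poor for this system has a noise term governed by a non-convex phase design problem. We prove a bound in which this term is replaced, up to an absolute constant, by the value of a convex relaxation. The result holds for every channel realization and every IRS size, with no additional channel uses or power. It is obtained by letting the IRS hop among $O(\log(KN))$ patterns in each round and spreading the gradient across them. The patterns come from a rounding rule with a dimension-free anti-concentration guarantee. The new noise term can be smaller than the globally optimized previous one by a factor of order $NK^2$. We also prove that it is optimal up to a constant among all aligned linear transceivers that treat the sub-channels separately, whatever the IRS schedule, and that order $\log K$ patterns are necessary. With an arbitrarily small fixed fraction of slack in the number of slots, a variant is order-optimal among all aligned linear transceivers. The constants in these guarantees are large. For an IRS that changes only between rounds, we give a multi-round scheme that comes within a factor approaching $3.07$ of the relaxed value per round spent.
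\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that remain at the edge nodes. In wireless networks its main cost is the repeated upload of gradients. Over-the-air computation (AirComp) reduces this cost by letting the channel add the transmitted signals \cite{Zhu,Yang}. The signals must arrive with prescribed amplitudes, so the weakest channels determine the aggregation noise.

An intelligent reflecting surface (IRS) can strengthen these channels \cite{Jiang,Wang}. Liu, Yuan, and Zhang \cite{Liu} bounded the training loss of a narrowband IRS-assisted system with node selection. Zhang \emph{et al.} \cite{Source} treated the broadband case and allowed fractional node weights. Their main result \cite[Theorems 1 and 3]{Source} bounds the optimality gap by a geometric term, a selection term, and a noise term proportional to the largest squared receive factor. We write $\zeta$ for the global minimum of this last quantity over the IRS phases, the weights, and the transceiver.

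Two questions remain. First, the algorithm in \cite{Source} reaches a critical point, with no guarantee relative to $\zeta$. Second, $\zeta$ itself may be far from what the channel permits, because one reflection pattern must avoid deep fades on $KN$ links at once. Later work includes scaling laws for particular channel models \cite{Chen} and the removal of bias caused by heterogeneous channels \cite{Xiang}. We know of no bound for IRS-assisted aggregation that is within a constant of optimal on every channel realization.

\begin{table*}[t]
\centering
\caption{Convergence bounds for IRS-assisted FL.}\label{Tab-Compare}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Literature} & \cite{Liu} & \cite{Source} & This Paper\\ \hline
\textbf{System} & Narrowband, multi-antenna & Broadband, single-antenna & Broadband, single-antenna\\ \hline
\textbf{IRS Patterns per Round} & One & One & $O(\log(KN))$, or one (Theorem \ref{Th-Slow})\\ \hline
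\textbf{Phase Design} & Successive approximation & Successive approximation & One convex program and rounding\\ \hline
\textbf{Approximation Guarantee} & None & None & Absolute constant\\ \hline
\textbf{Converse for the Noise Term} & No & No & Yes\\ \hline
\end{tabular}
\end{table*}

We answer both questions by changing the reflection pattern during the upload. The system of \cite{Source} spends one complex channel use on each real gradient entry. Packing two entries into a symbol frees half of the slots, which we use for a spreading code common to all nodes. A node can then tolerate deep fades on a fixed fraction of the patterns. The main difficulty is to find patterns such that every link obtains a constant fraction of its relaxed gain on \emph{most} of them.

Several ingredients have precedents. Time-sharing of IRS patterns has been used for energy transfer \cite{Qiu} and multi-cluster AirComp \cite{Zhao}. Stochastic beamforming \cite{WuMaSo} uses time variation to avoid the loss of rank-one rounding in multicasting, which can be linear in the number of users \cite{Luo}. AirComp with several channel uses per symbol appears in \cite{Qin,ChenMalitsky}, and our spreading matrix is an erasure-robust frame in the spirit of \cite{Fickus}. Standard phase rounding retains $\pi/4$ of the relaxed gain in expectation \cite{So}, but an expectation does not exclude frequent fades. For entries of modulus at most one, the existence of an anti-concentrated distribution is in essence Maurey's extension of Grothendieck's theorem \cite{Maurey}; see \cite{Pisier} for background. We give an explicit distribution with entries of modulus exactly one. Its construction borrows Krivine's idea of transforming a Gram matrix entrywise before rounding \cite{Krivine}.

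Table \ref{Tab-Compare} places the paper among the closest results. Our contributions are the following.

1) We improve each coefficient of the convergence bound in \cite{Source}. The main change is that $\zeta$ is replaced by a constant multiple of the value $\xi_\star\le\zeta$ of a convex program (Theorem \ref{Th-Main}). The ratio $\zeta/\xi_\star$ can be of order $NK^2$.

2) We construct the transceiver from one solution of that program. With $R$ patterns per round it loses a factor $O((4KN)^{28/R})$, independently of the IRS size (Theorem \ref{Th-Design}). A second scheme uses one pattern per round and has a small constant (Theorem \ref{Th-Slow}).

3) We show that no aligned linear transceiver acting separately on the sub-channels has a noise factor below $\xi_\star/16$ (Theorem \ref{Th-Converse}). A loss of order $K^{1/R}$ is unavoidable in the worst case (Proposition \ref{Prop-Graph}).

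4) We extend the order-optimality to transceivers that code across sub-channels (Theorem \ref{Th-Joint}).

Section \ref{Sec-Model} describes the system and Section \ref{Sec-Conv} states the convergence bounds. Section \ref{Sec-Design} constructs the transceivers, and Section \ref{Sec-Opt} proves their optimality. Section \ref{Sec-Num} evaluates the gain on two channel models, and Section \ref{Sec-End} concludes.

\emph{Notation:} $\ii$ is the imaginary unit, $\sgn z=z/|z|$ with $\sgn0=1$, and $\|\cdot\|_F$ is the Frobenius norm. The entrywise product is $\circ$. By Schur's theorem, it preserves positive semidefiniteness.

\section{System Model}\label{Sec-Model}
\subsection{FL with Weighted Aggregation}
Node $k$ has a local loss $F_k$, the average of the sample losses $f(\bm w;\bm u_{k,i},v_{k,i})$ over its dataset. The goal is to minimize $F=\frac1K\sum_kF_k$ over $\bm w\in\mathbb R^d$. In round $l$ the server broadcasts $\bm w^{[l]}$ without error, and node $k$ computes $\bm g_k^{[l]}=\nabla F_k(\bm w^{[l]})$. We drop the round index when possible.

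For a prescribed total weight $Q\in(0,K]$, the server chooses
\begin{equation}\label{Eq-Weights}
q_k\in[0,1],\qquad \textstyle\sum_{k=1}^Kq_k=Q.
\end{equation}
It obtains an estimate $\hat{\bm g}$ of $\frac1Q\sum_kq_k\bm g_k$ and sets
\begin{equation}\label{Eq-Update}
\bm w^{[l+1]}=\bm w^{[l]}-\eta^{[l]}\hat{\bm g}^{[l]}.
\end{equation}
Node selection is the case of binary weights.

\subsection{IRS-Assisted Broadband Transmission}
A round has $T=d/N$ slots on each of $N$ sub-channels. The IRS has $P$ elements with unit-modulus coefficients $\bm\theta$. The gain of node $k$ on sub-channel $j$ is
\begin{equation*}
h_{k,j}(\bm\phi)=\bm a_{k,j}^H\bm\phi,\qquad \bm\phi=[\bm\theta^T,1]^T,
\end{equation*}
where the nonzero vector $\bm a_{k,j}\in\mathbb C^{P+1}$ collects the cascaded and direct channels. These vectors are arbitrary and stay fixed within a round. We call any vector in $\mathbb C^{P+1}$ with unit-modulus entries a \emph{pattern}. Dividing a pattern by its last entry makes it realizable and changes no $|h_{k,j}|$.

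Node $k$ subtracts from $\bm g_k$ the mean $\bar g_k$ of its entries and splits the result into blocks $\bm s_{k,1},\dots,\bm s_{k,N}\in\mathbb R^T$. Let $\beta_{k,j}=\|\bm s_{k,j}\|^2/T$. As in \cite{Source}, the server knows the channels and the scalars $\bar g_k,\beta_{k,j}$, and it announces the transceiver parameters.

If slot $t$ uses pattern $\bm\phi_t$ and node $k$ sends $\bm c_{k,j}\in\mathbb C^T$, the server receives
\begin{equation*}
\bm y_j=\textstyle\sum_k\bm H_{k,j}\bm c_{k,j}+\bm n_j,\quad
\bm H_{k,j}=\diag\{h_{k,j}(\bm\phi_t)\}_{t}.
\end{equation*}
The noise vectors $\bm n_j\sim\mathcal{CN}(\bm0,\bm I/\SNR)$ are independent of each other and of everything determined before the transmission. The power constraint is
\begin{equation}\label{Eq-Power}
\textstyle\sum_{j}\|\bm c_{k,j}\|^2\le d,\qquad\forall k.
\end{equation}
A pair $(k,j)$ with $q_k^2\beta_{k,j}=0$ has nothing to send. Such pairs are omitted from the per-sub-channel sums and constraints below.

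\subsection{Linear Model Aggregation}
A \emph{linear design} consists of weights satisfying \eqref{Eq-Weights}, patterns $\bm\phi_1,\dots,\bm\phi_T$, and matrices $\bm M_j,\bm B_{k,j}\in\mathbb C^{T\times T}$ such that
\begin{equation}\label{Eq-Linear}
\re(\bm M_j\bm H_{k,j}\bm B_{k,j})=q_k\bm I,\quad
\textstyle\sum_j\beta_{k,j}\|\bm B_{k,j}\|_F^2\le d.
\end{equation}
Node $k$ sends $\bm B_{k,j}\bm s_{k,j}$, and the server computes $\re(\bm M_j\bm y_j)$. The first condition aligns the nodes with their weights. The second is \eqref{Eq-Power} averaged over blocks with independent entries $\pm\sqrt{\beta_{k,j}}$. Our converses need only this averaged constraint, while our constructions satisfy \eqref{Eq-Power} for every gradient.

The \emph{noise factor} of the design is $\xi=\frac1d\sum_j\|\bm M_j\|_F^2$. After restoring the means, the server has
\begin{equation}\label{Eq-Aggregate}
\hat{\bm g}=\frac1Q\Big(\sum_kq_k\bm g_k+\bm n\Big),\quad
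\E\bm n=\bm0,\quad \E\|\bm n\|^2=\frac{d\,\xi}{2\,\SNR},
\end{equation}
where the expectations are over the noise of the current round.

The transceiver of \cite{Source} is the \emph{static} design, with $\bm\phi_t=\bm\phi$, $\bm M_j=m_j\bm I$, and $\bm B_{k,j}=q_k(m_jh_{k,j})^{-1}\bm I$. Its noise factor is at most $\max_j|m_j|^2$. The quantity $\zeta$ is the minimum of $\max_j|m_j|^2$ over all static designs with total weight $Q$.

\section{Convergence Analysis of the Pattern-Hopping FL Framework}\label{Sec-Conv}
\subsection{Assumptions}
We use the three assumptions of \cite{Source}.
\begin{assumption}
$F$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}
$\nabla F$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}
There are $\gamma_1\ge0$ and $\gamma_2\ge1$ such that $\|\nabla f(\bm w;\bm u_{k,i},v_{k,i})\|^2\le\gamma_1+\gamma_2\|\nabla F(\bm w)\|^2$ for all $k$, $i$, and $\bm w$.
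\end{assumption}

\subsection{Convergence Analysis}
Let $F^\star=\inf F$ and $\alpha^{[l]}=1-Q^{[l]}/K$. We consider bounds of the form
\begin{align}\label{Eq-Bound}
\E\big[F(\bm w^{[L+1]})-F^\star\big]\le{}&\big(F(\bm w^{[1]})-F^\star\big)\prod_{l=1}^L\lambda^{[l]}\nonumber\\
&+\sum_{l=1}^L\Psi^{[l]}\prod_{l'=l+1}^L\lambda^{[l']}.
\end{align}
For static designs and learning rate $1/\rho$, \cite[Theorem 3]{Source} gives \eqref{Eq-Bound} with the per-round coefficients
\begin{equation}\label{Eq-Old}
\tilde\lambda=1-\frac\mu\rho+8\gamma_2\alpha^2,\quad
\tilde\Psi=\frac{4\gamma_1\alpha^2}{\rho}+\frac{d\max_j|m_j|^2}{\rho\,\SNR\,Q^2}.
\end{equation}

To state our bound, put $A_{k,j}=\bm a_{k,j}^H\bm\Phi\bm a_{k,j}$ and define
\begin{subequations}
\begin{align}
\textsf P_1:\quad \xi_\star=\min_{\bm q,\bm x,\bm\Phi}\ &\frac1N\sum_{j=1}^Nx_j\\
\text{s.t.}\ \ &\frac1N\sum_{j=1}^N\frac{q_k^2\beta_{k,j}}{x_jA_{k,j}}\le1,\quad\forall k,\label{Eq-P1Power}\\
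&\bm\Phi\succeq\bm0,\ [\bm\Phi]_{p,p}=1,\ \bm x\ge\bm0,\ \eqref{Eq-Weights}.
\end{align}
\end{subequations}
Every static design gives a feasible point with $\bm\Phi=\bm\phi\bm\phi^H$ and $x_j=|m_j|^2$. Hence $\xi_\star\le\zeta$.

\begin{theorem}\label{Th-Main}
Let Assumptions 1--3 hold, fix $Q^{[1]},\dots,Q^{[L]}$, and take $\eta^{[l]}=Q^{[l]}/(K\rho)$. Linear designs with noise factors $\xi^{[l]}$ satisfy \eqref{Eq-Bound} with
\begin{align*}
\lambda^{[l]}&=\max\Big\{1-\frac\mu\rho\big(1-\gamma_2(\alpha^{[l]})^2\big),\ \gamma_2(\alpha^{[l]})^2\Big\},\\
\Psi^{[l]}&=\frac{\gamma_1(\alpha^{[l]})^2}{2\rho}+\frac{d\,\E\,\xi^{[l]}}{4\rho\,\SNR\,K^2}.
\end{align*}
Moreover, let $R$ be a multiple of four that divides $T$. For all channels and in every round, there is a design that uses $R$ patterns, satisfies \eqref{Eq-Power}, and has
\begin{equation}\label{Eq-Main}
\xi^{[l]}\le C_R\,\xi_\star^{[l]},\qquad C_R=C_0\,(4KN)^{28/R},
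\end{equation}
where $C_0$ is an absolute constant. It is computed by solving one convex program and then performing an expected polynomial number of real operations.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App-Conv}, which uses Section \ref{Sec-Design}.
\end{IEEEproof}

If $R\ge28\log_2(4KN)$, then $C_R\le2C_0$. Suppose also that $\alpha^{[l]}=\alpha$, $\gamma_2\alpha^2<1$, and $\E\,\xi_\star^{[l]}\le\bar\xi$. The limiting optimality gap is then at most
\begin{equation}\label{Eq-Floor}
\frac{1}{2\mu(1-\gamma_2\alpha^2)}\Big(\gamma_1\alpha^2+\frac{C_0\,d\,\bar\xi}{\SNR\,K^2}\Big).
\end{equation}

The substance of the theorem is \eqref{Eq-Main}. The smaller contraction factor and selection term come from a routine refinement of the analyses in \cite{Friedlander,Liu}.

Our proof gives $C_0=5\cdot32^2\cdot36^5$, so \eqref{Eq-Main} should be read as a scaling law. However, the server can compute the actual noise factor before transmission and keep any static design that is better. With this choice, for the same channels and gradients, no term of the bound exceeds its counterpart in \eqref{Eq-Old}. Section \ref{Sec-Num} shows that the noise term can be smaller by an unbounded factor.

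\subsection{Extension to Non-Convex Losses}
\begin{theorem}\label{Th-Nonconvex}
Let Assumptions 2 and 3 hold and $F^\star>-\infty$. Suppose that $\alpha^{[l]}=\alpha$ and $a_0=1-\gamma_2\alpha^2>0$. With the learning rate of Theorem \ref{Th-Main} and designs satisfying \eqref{Eq-Main},
\begin{align*}
\frac1L\sum_{l=1}^L\E\|\nabla F(\bm w^{[l]})\|^2\le{}&\frac{2\rho\,(F(\bm w^{[1]})-F^\star)}{a_0L}+\frac{\gamma_1\alpha^2}{a_0}\\
&+\frac{C_R\,d}{2a_0\SNR\,K^2L}\sum_{l=1}^L\E\,\xi_\star^{[l]}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App-Conv}.
\end{IEEEproof}

\section{Pattern and Transceiver Co-Design}\label{Sec-Design}
\subsection{Solving the Lifted Problem}
\begin{proposition}\label{Prop-Convex}
$\textsf P_1$ is equivalent to a convex program of polynomial size, and its minimum is attained.
\end{proposition}
\begin{IEEEproof}
Introduce $\omega_{k,j}\ge0$ for the pairs with $\beta_{k,j}>0$, and replace \eqref{Eq-P1Power} by
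\begin{equation*}
q_k\le(\omega_{k,j}x_jA_{k,j})^{1/3},\qquad \frac1N\sum_j\beta_{k,j}\omega_{k,j}\le q_k.
\end{equation*}
If $q_k>0$, eliminating $\omega_{k,j}\ge q_k^3/(x_jA_{k,j})$ recovers \eqref{Eq-P1Power}. If $q_k=0$, take $\omega_{k,j}=0$. The geometric mean is concave and $A_{k,j}$ is linear in $\bm\Phi$, so the new constraints are convex. The program is feasible with $\bm\Phi=\bm I$ and large $\bm x$, and its sublevel sets are compact.
\end{IEEEproof}

The constructions below apply to any feasible point. An approximate solution, or a solution with prescribed binary weights, can therefore be used in the same way.

\subsection{Rounding to Reflection Patterns}
The following lemma is the main tool. Its constants depend neither on the number of elements nor on the channel.

\begin{lemma}\label{Lem-Round}
Let $\bm\Phi\succeq\bm0$ have unit diagonal, and define
\begin{equation*}
[\bm W]_{p,p'}=1-\sqrt{1-\re[\bm\Phi]_{p,p'}}.
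\end{equation*}
Then $\bm W\succeq\bm0$. For $0<\tau\le1/8$, draw $\bm\vartheta\sim\mathcal N(\bm0,\tau^3\bm W)$ and set $[\bm\phi]_p=e^{\ii\vartheta_p}$. For every $\bm a\in\mathbb C^{P+1}$,
\begin{equation}\label{Eq-SmallBall}
\Pr\Big\{|\bm a^H\bm\phi|^2<\frac{\tau^5}{5}\,\bm a^H\bm\Phi\bm a\Big\}\le3.3\,\tau.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bm\Gamma=\re\bm\Phi=(\bm\Phi+\overline{\bm\Phi})/2\succeq\bm\Phi/2$. The power series of $1-\sqrt{1-y}$ has nonnegative coefficients and converges on $[-1,1]$. Schur's theorem thus gives $\bm W\succeq\bm0$. Also, $\bm W$ has unit diagonal and satisfies
\begin{equation*}
2\bm W=\bm\Gamma+\bm W\circ\bm W.
\end{equation*}
Both summands are positive semidefinite, so each is dominated by $2\bm W$. Repeated use of Schur's theorem yields
\begin{equation}\label{Eq-Domination}
\bm W\succeq\bm\Phi/4,\qquad \bm W^{\circ m}\preceq2^{m-1}\bm W\quad(m\ge1).
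\end{equation}

We may assume $\bm a^H\bm\Phi\bm a>0$. Put $\sigma=\tau^3$ and
\begin{equation*}
v=\E|\bm a^H\bm\vartheta|^2=\sigma\,\bm a^H\bm W\bm a\ge\sigma\,\bm a^H\bm\Phi\bm a/4.
\end{equation*}
Define the remainder $\bm\Delta$ by
\begin{equation*}
e^{\sigma/2}\bm\phi=\bm1+\ii\bm\vartheta+\bm\Delta.
\end{equation*}
Write $S=\sigma[\bm W]_{p,p'}$. The Gaussian characteristic function gives $\E e^{\sigma/2+\ii\vartheta_p}=1$, $\E[\vartheta_{p'}e^{\sigma/2+\ii\vartheta_p}]=\ii S$, and $\E e^{\sigma+\ii(\vartheta_p-\vartheta_{p'})}=e^S$. It follows that $\E[\Delta_p\overline{\Delta_{p'}}]=e^S-1-S$. By \eqref{Eq-Domination},
\begin{align}\label{Eq-Remainder}
\E|\bm a^H\bm\Delta|^2&=\sum_{m\ge2}\frac{\sigma^m}{m!}\,\bm a^H\bm W^{\circ m}\bm a\nonumber\\
&\le v\sum_{m\ge2}\frac{(2\sigma)^{m-1}}{m!}\le\sigma e^{2\sigma}v.
\end{align}

Let $Y=\bm a^H(\bm1+\ii\bm\vartheta)$. Its real or its imaginary part is Gaussian with variance at least $v/2$, and so has density at most $(\pi v)^{-1/2}$. Therefore
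\begin{equation*}
\Pr\{|Y|\le2\tau\sqrt v\}\le4\tau/\sqrt\pi.
\end{equation*}
By \eqref{Eq-Remainder} and Markov's inequality,
\begin{equation*}
\Pr\{|\bm a^H\bm\Delta|\ge\tau\sqrt v\}\le\tau e^{2\sigma}.
\end{equation*}
The two bounds add to less than $3.3\tau$. Outside both events, $|\bm a^H\bm\phi|^2\ge e^{-\sigma}\tau^2v\ge\tau^5\bm a^H\bm\Phi\bm a/5$.
\end{IEEEproof}

The choice of $\bm W$ matters in \eqref{Eq-Remainder}. It makes the nonlinear remainder small relative to the linear term in every direction $\bm a$, including directions in which the reflected paths nearly cancel.

\subsection{Spreading across Patterns}
Take patterns $\bm\phi_1,\dots,\bm\phi_R$ and a matrix $\bm U\in\mathbb R^{R\times R/2}$ with orthonormal columns. The IRS holds each pattern for $T/R$ consecutive slots. On each sub-channel, we divide the slots into groups containing one slot of each pattern.

A group carries $R$ real entries of $\bm s_{k,j}$, packed as the real and imaginary parts of a vector $\tilde{\bm s}\in\mathbb C^{R/2}$. Let $\bm D_{k,j}=\diag\{h_{k,j}(\bm\phi_r)\}_r$ and
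\begin{equation*}
\bm E_{k,j}=\bm U^T\bm D_{k,j}\bm D_{k,j}^H\bm U,\qquad\Lambda_{k,j}=\lambda_{\min}(\bm E_{k,j}).
\end{equation*}
Given receive scales $x_j'$, node $k$ sends
\begin{equation}\label{Eq-Precoder}
\bm c=\frac{q_k}{\sqrt{x'_j}}\,\bm D_{k,j}^H\bm U\bm E_{k,j}^{-1}\tilde{\bm s}.
\end{equation}
The server multiplies the received group by $\sqrt{x'_j}\,\bm U^T$ and unpacks it. We have
\begin{equation}\label{Eq-Energy}
\sqrt{x'_j}\,\bm U^T\bm D_{k,j}\bm c=q_k\tilde{\bm s},\qquad
\|\bm c\|^2\le\frac{q_k^2\|\tilde{\bm s}\|^2}{x'_j\Lambda_{k,j}}.
\end{equation}
Each unpacked entry has noise variance $x_j'/(2\,\SNR)$. Thus we obtain a linear design with noise factor $\frac1N\sum_jx_j'$ that satisfies \eqref{Eq-Power}, provided that
\begin{equation}\label{Eq-Effective}
\frac1N\sum_j\frac{q_k^2\beta_{k,j}}{x'_j\Lambda_{k,j}}\le1,\qquad\forall k.
\end{equation}
This is \eqref{Eq-P1Power} with $\Lambda_{k,j}$ in place of $A_{k,j}$. To compare the two gains, we need $\bm U$ to stay well conditioned when the rows of faded patterns are deleted.

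\begin{lemma}\label{Lem-Frame}
Let $n\ge2$ and $1\le b\le n$ be integers. Fix at most $I$ subsets of $\{1,\dots,2n\}$, each of size at least $n+b$. Let $\bm G\in\mathbb R^{2n\times n}$ have independent standard Gaussian entries, and set $\bm U=\bm G(\bm G^T\bm G)^{-1/2}$. With probability at least $0.6$, the row submatrix $\bm U_J$ of every given subset $J$ satisfies
\begin{equation*}
\sigma_{\min}(\bm U_J)\ge\frac{b}{16n}(4I)^{-1/b}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{App-Frame}.
\end{IEEEproof}

\begin{theorem}\label{Th-Design}
Let $(\bm q,\bm x,\bm\Phi)$ be feasible for $\textsf P_1$, and let $R=4b$ divide $T$. Draw $R$ independent patterns from Lemma \ref{Lem-Round} with $\tau=(4KN)^{-1/b}/36$. Independently draw $\bm U$ from Lemma \ref{Lem-Frame} with $n=2b$. With probability at least $0.45$,
\begin{equation}\label{Eq-Gain}
\Lambda_{k,j}\ge A_{k,j}/C_R,\qquad\forall k,j.
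\end{equation}
On this event, $\bm x'=C_R\bm x$ satisfies \eqref{Eq-Effective}.
\end{theorem}
\begin{IEEEproof}
Call pattern $r$ bad for $(k,j)$ if $|h_{k,j}(\bm\phi_r)|^2<\tau^5A_{k,j}/5$, and good otherwise. By \eqref{Eq-SmallBall}, a given pair has $b$ or more bad patterns with probability at most
\begin{equation*}
\binom{4b}{b}(3.3\tau)^b\le(4e\cdot3.3\,\tau)^b\le(36\tau)^b=\frac1{4KN}.
\end{equation*}
So, with probability at least $3/4$, every pair has a set $J_{k,j}$ of at least $3b$ good patterns.

Condition on such patterns and apply Lemma \ref{Lem-Frame} with $I=KN$. With conditional probability at least $0.6$, all pairs satisfy
\begin{equation*}
\Lambda_{k,j}\ge\frac{\tau^5A_{k,j}}5\,\sigma_{\min}^2(\bm U_{J_{k,j}})
\ge\frac{A_{k,j}\,(4KN)^{-7/b}}{5\cdot36^5\cdot32^2}.
\end{equation*}
This is \eqref{Eq-Gain}. The last claim follows from \eqref{Eq-P1Power}.
\end{IEEEproof}

The server can test \eqref{Eq-Gain} and redraw if necessary, with fewer than three draws on average. It may then scale $\bm x$ by the realized ratio $\max_{k,j}A_{k,j}/\Lambda_{k,j}$ instead of $C_R$.

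\subsection{One Pattern per Round}
Suppose now that the IRS can change only between rounds, as in \cite{Source}, and that the channels stay fixed for $R$ rounds. The server holds the model fixed during these rounds and uses $\bm\phi_r$ in round $r$. In that round, node $k$ sends
\begin{equation}\label{Eq-Slow}
\bm c_{k,j}=\frac{q_k\,\overline{\sgn h_{k,j}(\bm\phi_r)}}{m_j\sum_{r'=1}^R|h_{k,j}(\bm\phi_{r'})|}\,\bm s_{k,j},\qquad m_j>0.
\end{equation}
The server adds the $R$ received blocks, multiplies by $m_j$, and takes the real part. This gives \eqref{Eq-Aggregate} with $\xi=\frac RN\sum_jm_j^2$.

\begin{theorem}\label{Th-Slow}
Let $0<\varepsilon<1$ and $R\ge24\varepsilon^{-2}\ln(2KN)$. From a solution of $\textsf P_1$ one can draw patterns and choose $m_1,\dots,m_N$ so that, with probability at least $1/2$, the scheme \eqref{Eq-Slow} satisfies \eqref{Eq-Power} in every round and
\begin{equation*}
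\xi\le\frac{3.07}{(1-\varepsilon)^2}\,\frac{\xi_\star}{R}.
\end{equation*}
After redrawing until this holds, the bound of Theorem \ref{Th-Main} applies with this noise factor, with $l$ counting model updates.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App-Slow}.
\end{IEEEproof}

For comparison, repeating the optimal design of \cite{Source} for $R$ rounds and averaging gives the noise factor $\zeta/R$.

\section{Optimality of the Pattern-Hopping Framework}\label{Sec-Opt}
\subsection{A Converse for Every Channel Realization}
A general linear design may use a new pattern in every slot and may favor different slots on different sub-channels. This freedom gains at most a constant.

\begin{theorem}\label{Th-Converse}
Every linear design with total weight $Q$ has $\xi\ge\xi_\star/16$. Under Assumption 1 and the learning rate of Theorem \ref{Th-Main}, every sequence of linear designs satisfies
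\begin{equation}\label{Eq-LossLower}
\E\big[F(\bm w^{[L+1]})-F^\star\big]\ge\frac{\mu\,d\,\E\,\xi^{[L]}}{4\rho^2\,\SNR\,K^2}\ge\frac{\mu\,d\,\E\,\xi_\star^{[L]}}{64\rho^2\,\SNR\,K^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Set $\bm\Phi=\frac1T\sum_t\bm\phi_t\bm\phi_t^H$ and $x_j=\|\bm M_j\|_F^2/T$. Fewer than $T/4$ columns of $\bm M_j$ have squared norm above $4x_j$. Let $\bm\Pi$ project $\mathbb R^T$ onto the orthogonal complement of their real and imaginary parts. Then $\Tr\bm\Pi\ge T/2$, and every column of $\bm\Pi\bm M_j$ has squared norm at most $4x_j$. By \eqref{Eq-Linear} and the Cauchy--Schwarz inequality,
\begin{align*}
q_kT/2&\le\re\Tr(\bm\Pi\bm M_j\bm H_{k,j}\bm B_{k,j})\\
&\le\sqrt{4x_jTA_{k,j}}\;\|\bm B_{k,j}\|_F.
\end{align*}
Thus $\|\bm B_{k,j}\|_F^2\ge q_k^2T/(16x_jA_{k,j})$. The power condition in \eqref{Eq-Linear} now shows that $(\bm q,16\bm x,\bm\Phi)$ is feasible for $\textsf P_1$. Its objective value is $16\xi$.

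For \eqref{Eq-LossLower}, use $F(\bm w)-F^\star\ge\frac\mu2\|\bm w-\bm w^\star\|^2$, where $\bm w^\star$ is the minimizer. By \eqref{Eq-Aggregate}, the last update has total conditional variance $d\,\xi^{[L]}/(2\rho^2\SNR\,K^2)$.
\end{IEEEproof}

The noise factor therefore controls the actual loss as well as its upper bound. For $\mu=\rho$ and $Q=K$, the first inequality in \eqref{Eq-LossLower} and Theorem \ref{Th-Main} coincide. We do not claim that the dependence of \eqref{Eq-Floor} on $\rho/\mu$ is sharp.

\subsection{The Number of Patterns}
\begin{proposition}\label{Prop-Graph}
For every $P\ge1$ there is an instance with $N=1$ and $Q=K=P(P+1)/2$ on which every linear design with at most $R$ distinct patterns has $\xi\ge K^{1/R}\xi_\star/41$.
\end{proposition}
\begin{IEEEproof}
Take a graph on $P+1$ vertices with at least one edge. Assign to each edge $\{p,p'\}$ a node with $\beta_{k,1}=1$ and $h_{k,1}(\bm\phi)=[\bm\phi]_p-[\bm\phi]_{p'}$, and let $Q=K$. The choice $\bm\Phi=\bm I$ gives $\xi_\star\le1/2$.

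For any linear design, taking the trace in \eqref{Eq-Linear} gives
\begin{equation*}
T\le\|\bm M_1\bm H_{k,1}\|_F\|\bm B_{k,1}\|_F\le T\sqrt\xi\,\max_t|h_{k,1}(\bm\phi_t)|.
\end{equation*}
So some pattern separates the two ends of each edge by at least $\xi^{-1/2}$. In particular, $\sqrt\xi\ge1/2$.

Divide the unit circle into $\lceil2\pi\sqrt\xi\rceil\le9\sqrt\xi$ equal half-open arcs. Color each vertex by the list of arcs it occupies under the $R$ patterns. Two points of one arc are less than $\xi^{-1/2}$ apart, so this is a proper coloring with at most $(81\xi)^{R/2}$ colors. For the complete graph, $(81\xi)^{R/2}\ge P+1\ge\sqrt K$, which proves the claim.
\end{IEEEproof}

Hence a constant ratio requires $\Omega(\log K)$ patterns. This matches Theorem \ref{Th-Main} when $N$ is polynomial in $K$.

The same instances show that the static design problem is hard to approximate. If the graph has chromatic number $\chi$, equally spaced phases give $\zeta\le(2\sin(\pi/\chi))^{-2}\le\chi^2/16$. A static design within a factor $(P+1)^{2-\varepsilon}$ of $\zeta$ would therefore yield a coloring with at most $\frac94(P+1)^{1-\varepsilon/2}\chi$ colors. The chromatic number of an $n$-vertex graph is NP-hard to approximate within $n^{1-\varepsilon'}$ for every $\varepsilon'>0$ \cite{Zuckerman}. Finding such a static design is thus NP-hard.

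\subsection{Coding across Sub-Channels}
A \emph{joint design} with $T'$ slots treats all $NT'$ channel uses as one block. It consists of weights, $T'$ patterns, and matrices $\bm M\in\mathbb C^{d\times NT'}$ and $\bm B_k\in\mathbb C^{NT'\times d}$ with
\begin{equation*}
\re(\bm M\bm H_k\bm B_k)=q_k\bm I,\qquad\delta_k\|\bm B_k\|_F^2\le d.
\end{equation*}
Here $\bm H_k$ is the diagonal matrix of all gains of node $k$, and $\delta_k=\frac1N\sum_j\beta_{k,j}$. Nodes with $q_k^2\delta_k=0$ are omitted. The noise factor is $\xi=\|\bm M\|_F^2/d$, and \eqref{Eq-Aggregate} still holds. Let $\xi_{\rm joint}(T')$ be the infimum of $\xi$ over joint designs with total weight $Q$.

\begin{theorem}\label{Th-Joint}
Let $0<\varepsilon\le1/2$, and let $R\ge512\varepsilon^{-2}\ln(4KN)$ be even and divide $T$. One convex program and a randomized rounding produce a joint design with $T$ slots and $R$ patterns that satisfies \eqref{Eq-Power} and
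\begin{equation*}
\xi\le C(\varepsilon)\,\xi_{\rm joint}(T'),\qquad\forall\,T'\le(1-\varepsilon)T.
\end{equation*}
The constant $C(\varepsilon)$ depends only on $\varepsilon$. The bound of Theorem \ref{Th-Main} applies with this noise factor.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App-Joint}.
\end{IEEEproof}

\section{Numerical Results}\label{Sec-Num}
The comparisons in this section are analytical; we report no training experiments. Throughout, $\beta_{k,j}=1$.

\textbf{1) Two-path channels:} Let $P=1$ and
\begin{equation*}
h_{k,j}=1-e^{\ii\vartheta}e^{-2\pi\ii(j+k/K)/N}.
\end{equation*}
This models a direct path and an equally strong reflected path that arrives one sample later. The identity $\sum_{j=1}^N\csc^2(y+\pi j/N)=N^2\csc^2(Ny)$ gives
\begin{equation*}
\frac1N\sum_j\frac1{|h_{k,j}|^2}=\frac{N}{4\sin^2y_k},\qquad y_k=\frac{N\vartheta}2-\frac{\pi k}K.
\end{equation*}
The angles $y_k$ are equally spaced modulo $\pi$. For $Q=K$, the global optimum of the static design is therefore
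\begin{equation*}
\zeta=\frac{N}{4\sin^2(\pi/(2K))}\ge\frac{NK^2}{\pi^2}.
\end{equation*}

Now use \eqref{Eq-Precoder} with the two patterns $\vartheta\in\{0,\pi\}$ and $\bm U=[1,1]^T/\sqrt2$, for even $T$. Every link has $\Lambda_{k,j}=2$, so $\xi=1/2$ with all nodes at full weight. Table \ref{Tab-Gain} lists the gains. They exclude the additional factor of four between the noise coefficients in \eqref{Eq-Old} and Theorem \ref{Th-Main}.

\begin{table}[t]
\centering
\caption{Noise factors on the two-path channel, $Q=K$.}\label{Tab-Gain}
\begin{tabular}{|c|c|c|c|c|}
\hline
$K$ & $N$ & Optimal static $\zeta$ & Two patterns & Gain\\ \hline
20 & 1 & 40.6 & 0.5 & 19.1 dB\\ \hline
20 & 10 & 406 & 0.5 & 29.1 dB\\ \hline
100 & 64 & $6.49\times10^4$ & 0.5 & 51.1 dB\\ \hline
\end{tabular}
\end{table}

Weight selection does not remove this gap. Let $\alpha<1/2$ and $n=\lfloor2\alpha K\rfloor+1$. For any static pattern, $n$ nodes have $|\sin y_k|\le n\pi/(2K)$. One of them has weight above $1/2$, because the total missing weight is $\alpha K<n/2$. Hence
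\begin{equation*}
\zeta\ge\frac{N}{4\pi^2(2\alpha+1/K)^2}.
\end{equation*}

\textbf{2) Rayleigh fading:} Let $\bm a_{k,j}\sim\mathcal{CN}(\bm0,\bm I)$ be independent. Fix $N$ and $P$, and let $Q=K\to\infty$. The conclusions below hold with probability tending to one.

For a fixed pattern, $\min_k|h_{k,1}|^2$ exceeds $(P+1)(\ln K)^2/K$ with probability $e^{-(\ln K)^2}$. Take a union bound over the $K^{P+1}$ patterns whose phases are multiples of $2\pi/K$, and use $\max_k\|\bm a_{k,1}\|\le\ln K$ to pass to all patterns. Every pattern then leaves some node with $|h_{k,1}|^2\le K^{-1+o(1)}$, so $\zeta\ge K^{1-o(1)}$.

On the other hand, $\Pr\{\|\bm a_{k,j}\|^2\le y\}\le y^{P+1}$. Taking $\bm\Phi=\bm I$ gives $\xi_\star\le K^{1/(P+1)+o(1)}$. With $R\ge28\log_2(4KN)$, Theorem \ref{Th-Main} therefore reduces the noise term by a factor of at least $K^{P/(P+1)-o(1)}$.

\section{Conclusions}\label{Sec-End}
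We have shown that, for every channel realization, the best noise factor of aligned linear aggregation on separate sub-channels equals the value of a convex program up to absolute constants. Logarithmically many IRS patterns attain it with no extra channel uses or power. The resulting convergence bound has a noise term that can be smaller than the previous one by a factor of order $NK^2$. Our converses do not cover nonlinear codes, coding across rounds, or transceivers that accept misalignment. The best value of $C_0$ and the exact tradeoff between noise and the number of patterns remain open.

\appendices
\section{}\label{App-Conv}
We prove Theorems \ref{Th-Main} and \ref{Th-Nonconvex}. The recursion uses only \eqref{Eq-Aggregate}, so it also covers the schemes of Theorems \ref{Th-Slow} and \ref{Th-Joint}. With $\eta=Q/(K\rho)$, the update \eqref{Eq-Update} is
\begin{equation*}
\bm w^+=\bm w-\frac1\rho\Big(\nabla F(\bm w)-\bm e+\frac{\bm n}K\Big),\quad\bm e=\frac1K\sum_k(1-q_k)\bm g_k.
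\end{equation*}
The coefficients $(1-q_k)/K$ are nonnegative and add to $\alpha$. Assumption 3 and the triangle inequality give
\begin{equation*}
\|\bm e\|^2\le\alpha^2\big(\gamma_1+\gamma_2\|\nabla F(\bm w)\|^2\big).
\end{equation*}
By Assumption 2,
\begin{equation*}
F(\bm w^+)\le F(\bm w)-\frac{\|\nabla F(\bm w)\|^2}{2\rho}+\frac{\|\bm n/K-\bm e\|^2}{2\rho}.
\end{equation*}
Condition on the past and on the current design. Since $\bm n$ has mean zero, the conditional expectation of $F(\bm w^+)$ is at most
\begin{equation}\label{Eq-OneStep}
F(\bm w)-\frac{1-\gamma_2\alpha^2}{2\rho}\|\nabla F(\bm w)\|^2+\frac{\gamma_1\alpha^2}{2\rho}+\frac{d\,\xi}{4\rho\,\SNR\,K^2}.
\end{equation}
Assumptions 1 and 2 imply
\begin{equation*}
2\mu(F-F^\star)\le\|\nabla F\|^2\le2\rho(F-F^\star).
\end{equation*}
Use the left inequality if $\gamma_2\alpha^2\le1$ and the right one otherwise. In both cases,
\begin{equation*}
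\E[F(\bm w^{[l+1]})-F^\star]\le\lambda^{[l]}\,\E[F(\bm w^{[l]})-F^\star]+\Psi^{[l]}.
\end{equation*}
As $\lambda^{[l]}\ge0$, iteration gives \eqref{Eq-Bound}. Proposition \ref{Prop-Convex} and Theorem \ref{Th-Design}, with redrawing until \eqref{Eq-Gain} holds, give \eqref{Eq-Main} and the complexity claim.

For Theorem \ref{Th-Nonconvex}, take expectations in \eqref{Eq-OneStep}, sum over $l$, and use $F(\bm w^{[L+1]})\ge F^\star$ and \eqref{Eq-Main}.

\section{}\label{App-Frame}
We prove Lemma \ref{Lem-Frame} from two standard facts about matrices with independent standard real Gaussian entries. For an $(n+b)\times n$ matrix $\bm G'$ with $n\ge2$, and $z>0$, \cite[Proposition A.3]{Halko} gives
\begin{equation*}
\Pr\Big\{\sigma_{\min}(\bm G')\le\frac{b+1}{e\,z\sqrt{n+b}}\Big\}\le z^{-(b+1)}.
\end{equation*}
For a $2n\times n$ matrix $\bm G$, \cite[Theorem II.13]{Davidson} gives
\begin{equation*}
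\Pr\{\sigma_{\max}(\bm G)>\sqrt{2n}+\sqrt n+z\}\le e^{-z^2/2}.
\end{equation*}
Apply the first fact to $n+b$ rows of each $\bm G_J$, with $z=(4I)^{1/b}$. Apply the second with $z=\sqrt{2n}$. The total failure probability is at most $1/4+e^{-2}<0.4$. When nothing fails,
\begin{equation*}
\sigma_{\min}(\bm U_J)\ge\frac{\sigma_{\min}(\bm G_J)}{\sigma_{\max}(\bm G)}\ge\frac{b\,(4I)^{-1/b}}{e\sqrt2\,(2\sqrt2+1)\,n}.
\end{equation*}
The numerical constant in the denominator is less than $16$.

\section{}\label{App-Slow}
We prove Theorem \ref{Th-Slow}. Here a bound on the mean amplitude suffices, and we obtain it by a variant of the arguments of Rietz \cite{Rietz} and Krivine \cite{Krivine}.

For jointly circular Gaussian variables $z,z'$ with unit variance and $\E[z\overline{z'}]=s$, Haagerup's identity \cite{Haagerup} states that
\begin{equation*}
\E[\sgn z\;\overline{\sgn z'}]=\frac\pi4\,s\;{}_2F_1\big(\tfrac12,\tfrac12;2;|s|^2\big)=\frac\pi4\big(s+\psi(s)\big).
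\end{equation*}
Here $\psi(s)=s\sum_{m\ge1}c_m|s|^{2m}$, with $c_m>0$ and $\psi(1)=4/\pi-1$.

\emph{Step 1: the distribution.} We find $\bm\Sigma\succeq\bm0$ with unit diagonal such that
\begin{equation}\label{Eq-Fixed}
\bm\Sigma=(2-4/\pi)\bm\Phi+\psi(\bm\Sigma),
\end{equation}
where $\psi$ acts entrywise. Iterate the right side starting from zero. The iterates are positive semidefinite by Schur's theorem. Each entry keeps the phase of the corresponding entry of $\bm\Phi$, and its modulus is nondecreasing and at most one. So the iterates converge to a positive semidefinite solution of \eqref{Eq-Fixed}. Raise its diagonal entries to one. This preserves semidefiniteness, and it preserves \eqref{Eq-Fixed} because $2-4/\pi+\psi(1)=1$. Draw $\bm z\sim\mathcal{CN}(\bm0,\bm\Sigma)$ and set $[\bm\phi]_p=\sgn z_p$.

\emph{Step 2: two moments.} Since $\E|z_p|=\sqrt\pi/2$, the remainder $\bm\Delta=\bm\phi-\frac{\sqrt\pi}2\bm z$ is uncorrelated with $\bm z$. Its covariance is $\frac\pi4\psi(\bm\Sigma)$. Fix $\bm a$ with $A=\bm a^H\bm\Phi\bm a>0$, and let
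\begin{equation*}
V=\tfrac\pi4\,\bm a^H\bm\Sigma\bm a,\qquad V'=\E|\bm a^H\bm\Delta|^2.
\end{equation*}
By \eqref{Eq-Fixed}, $V-V'=(\pi/2-1)A$.

Write $X=\bm a^H\bm\phi=\sqrt V\,z_0+\bm a^H\bm\Delta$, where $z_0\sim\mathcal{CN}(0,1)$ is linear in $\bm z$. The variable $\sgn z_0-\frac{\sqrt\pi}2z_0$ is uncorrelated with $z_0$ and has variance $1-\pi/4$. By the Cauchy--Schwarz inequality,
\begin{align}\label{Eq-Mean}
\E|X|\ge\re\E[X\,\overline{\sgn z_0}]&\ge\sqrt{\tfrac\pi4V}-\sqrt{(1-\tfrac\pi4)V'}\\
&\ge\sqrt{(\tfrac\pi2-1)(V-V')}=(\tfrac\pi2-1)\sqrt A.\nonumber
\end{align}
The last inequality holds because both sides are nonnegative and the difference of their squares is $\big(\sqrt{\pi V'/4}-\sqrt{(1-\pi/4)V}\big)^2$. Since $V'\le V$, the first line of \eqref{Eq-Mean} also gives $\E|X|\ge0.42\sqrt V$. Hence $\E|X|^2=V+V'\le12(\E|X|)^2$.

\emph{Step 3: sampling.} Let $X_1,\dots,X_R$ be independent copies of $X$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give
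\begin{align*}
\Pr\Big\{\frac1R\sum_r|X_r|<(1-\varepsilon)\E|X|\Big\}&\le\exp\Big(-\frac{R\varepsilon^2(\E|X|)^2}{2\,\E|X|^2}\Big)\\
&\le e^{-R\varepsilon^2/24}\le\frac1{2KN}.
\end{align*}
Put $c=(1-\varepsilon)(\pi/2-1)$. With probability at least $1/2$, all pairs satisfy $\sum_r|h_{k,j}(\bm\phi_r)|\ge cR\sqrt{A_{k,j}}$.

Choose $m_j=\sqrt{x_j}/(cR)$, leaving sub-channels with $x_j=0$ unused. The energy of node $k$ in each round is then at most $T\sum_jq_k^2\beta_{k,j}/(x_jA_{k,j})\le d$. Finally, $\xi=\xi_\star/(c^2R)$ and $(\pi/2-1)^{-2}<3.07$.

\section{}\label{App-Joint}
We prove Theorem \ref{Th-Joint}. Put $\nu_k=q_k\sqrt{\delta_k}$. Let $x_\star$ be the minimum of $x\ge0$, over weights satisfying \eqref{Eq-Weights} and matrices $\bm\Phi\succeq\bm0$ with unit diagonal, subject to
\begin{equation}\label{Eq-JointProgram}
\frac1N\sum_j\min\big\{\nu_k,\sqrt{xA_{k,j}}\big\}\ge\Big(\frac12+\frac\varepsilon4\Big)\nu_k,\quad\forall k.
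\end{equation}
The left side is concave in $(\bm q,x,\bm\Phi)$, so this is a convex program. If $x_\star=0$, nothing needs to be sent. Assume $x_\star>0$, and consider only nodes with $\nu_k>0$.

\emph{Lower bound.} Take a joint design with $T'\le(1-\varepsilon)T$ slots and noise factor $\xi$, and put $x=4\xi/\varepsilon^2$. For node $k$, let $J$ be the set of channel uses whose gain has modulus above $\nu_k/\sqrt x$. Let $\bm\Pi$ project $\mathbb R^d$ onto the orthogonal complement of the real and imaginary parts of the columns of $\bm M$ indexed by $J$. Then
\begin{align*}
q_k(d-2|J|)&\le\re\Tr(\bm\Pi\bm M\bm H_k\bm B_k)\\
&\le\frac{\nu_k}{\sqrt x}\|\bm M\|_F\|\bm B_k\|_F\le\frac{\varepsilon q_kd}2.
\end{align*}
It follows that
\begin{equation*}
\frac{|J|}{NT'}\ge\frac{1-\varepsilon/2}{2(1-\varepsilon)}\ge\frac12+\frac\varepsilon4.
\end{equation*}
The function $y\mapsto\min\{\nu_k,\sqrt{xy}\}$ is concave and equals $\nu_k$ at the squared gains indexed by $J$. By Jensen's inequality, \eqref{Eq-JointProgram} holds with $\bm\Phi=\frac1{T'}\sum_t\bm\phi_t\bm\phi_t^H$. Thus $x_\star\le4\,\xi_{\rm joint}(T')/\varepsilon^2$.

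\emph{Construction.} Take a minimizer of \eqref{Eq-JointProgram}. For each node, a fraction at least $1/2+\varepsilon/8$ of the sub-channels have $\sqrt{x_\star A_{k,j}}\ge\varepsilon\nu_k/8$, since the others contribute at most $\varepsilon\nu_k/8$ to the left side.

Draw $R$ patterns from Lemma \ref{Lem-Round} with $\tau=\varepsilon/110$. Each is bad for a given pair with probability at most $\varepsilon/32$. By Hoeffding's inequality, the probability that some pair has more than $\varepsilon R/16$ bad patterns is at most $KNe^{-R\varepsilon^2/512}\le1/4$. Otherwise, every node has at least $(1/2+\varepsilon/16)NR$ indices $(j,r)$ with
\begin{equation*}
|h_{k,j}(\bm\phi_r)|^2\ge\frac{\tau^5\varepsilon^2}{320}\,\frac{\nu_k^2}{x_\star}.
\end{equation*}
Apply Lemma \ref{Lem-Frame} to these index sets, with $n=NR/2$, $b=\lceil\varepsilon NR/16\rceil$, and $I=K$. Since $b\ge\ln(4K)$, with probability at least $0.6$ all of them satisfy $\sigma_{\min}(\bm U_J)\ge\varepsilon/(128e)$.

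Now use \eqref{Eq-Precoder} on groups of $NR$ channel uses, one for each $(j,r)$. The effective gain of node $k$ is
\begin{equation*}
\Lambda_k\ge\frac{c(\varepsilon)\,\nu_k^2}{x_\star},\qquad c(\varepsilon)=\frac{\tau^5\varepsilon^4}{320\,(128e)^2}.
\end{equation*}
With the common receive scale $x'=x_\star/c(\varepsilon)$, \eqref{Eq-Energy} bounds its total energy by $d\nu_k^2/(x'\Lambda_k)\le d$. The noise factor is $x'$. The events used above can be tested and the draw repeated, so the theorem holds with $C(\varepsilon)=4/(\varepsilon^2c(\varepsilon))$.

\end{document}
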